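# A quadratic lower bound for the general routing problem with a relaxed triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general routing problem (GRP) asks for a cheapest closed walk that visits every vertex of a set $V'$ exactly once and traverses every edge of a set $E'$. Jansen showed that the ratio 3/2 of the metric TSP carries over to the GRP. We show that the two problems separate when the triangle inequality holds only up to a factor $\beta\ge1$. The TSP then has ratio $O(\beta)$, but the GRP needs ratio $\Omega(\beta^2)$ unless P = NP. For the bottleneck objective the lower bound is $2\beta^2+\beta$, against $2\beta$ for the TSP. Both bounds hold even if $E'$ is a perfect matching. If no vertex of $V'$ meets two required edges, we attain the bottleneck bound exactly and the other bound up to a constant factor.

*Keywords:* Analysis of algorithms, combinatorial problems, hardness of approximation

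## 1. Introduction

In the general routing problem (GRP) of Orloff [17], one vehicle has to serve both vertices and edges of a network. We use the formulation of Jansen [10]. Given are a complete graph $G=(V,E)$ with positive edge costs $c$, required vertices $V'\subseteq V$ and required edges $E'\subseteq E$. A *tour* is a closed walk that visits each vertex of $V'$ exactly once and traverses each edge of $E'$ at least once. The GRP minimizes the total cost of a tour, and the *bottleneck GRP* minimizes its largest edge cost. The case $V'=V$, $E'=\emptyset$ is the traveling salesman problem (TSP). The case $V'=\emptyset$ is the rural postman problem.

Under the triangle inequality, Jansen obtained for the GRP the ratio 3/2 of Christofides [4]. For the rural postman problem this ratio has recently been improved [14]. The triangle inequality is needed because repeated visits to $V'$ must be removed. We ask what remains of the analogy with the TSP if we assume only

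$$c(u,w)\le\beta\,\bigl(c(u,v)+c(v,w)\bigr)\quad\text{for all distinct }u,v,w, \tag{1}$$

where $\beta\ge1$ is a fixed rational number.

For the TSP, Andreae and Bandelt [2] gave a ratio quadratic in $\beta$, and Mömke [16] reached $3(\beta^2+\beta)/4$. Bender and Chekuri [3] showed that the true growth is linear: ratio $4\beta$ is attainable, and ratio $1+\varepsilon\beta$ is NP-hard for some $\varepsilon>0$. For $\beta<1$ see [15]. The best possible ratio for the metric bottleneck TSP is 2 unless P = NP [9,18], and the same arguments give $2\beta$ under (1). A bottleneck problem with prescribed moves on a line is treated in [11]. The only lower bounds we know for the GRP under (1) are the linear ones inherited from the TSP.

Call an instance *plain* if every vertex of $V'$ meets at most one required edge. This covers the TSP, the rural postman problem and all instances in which $E'$ is a matching. Assuming P ≠ NP, we determine the best polynomial-time ratios in the last column.

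| Objective | TSP | Plain GRP |
|---|---|---|
| total cost | $\Theta(\beta)$ | $\Theta(\beta^2)$ |
| bottleneck | $2\beta$ | $2\beta^2+\beta$ |
| bottleneck, metric costs | $2$ | $3$ |

For the total cost of arbitrary instances, our upper bound is only $3\beta^3$.

## 2. Definitions and the TSP

We first recall why the TSP has a linear ratio. The power $H^k$ of a graph $H$ joins all vertices at distance at most $k$. By Fleischner's theorem [7], the square of every 2-connected graph has a Hamiltonian cycle, and one can be found in linear time [1]. It therefore suffices to find a cheap 2-connected spanning subgraph and to replace paths of two edges by single edges. This loses one factor $\beta$. We will see that required edges force the replacement of paths of three edges.

Let $R$ be a perfect matching on a set $X$. We call its edges *pairs*. A *completion* of $R$ is a perfect matching $M$ of the complete graph on $X$ such that $R\cup M$ is a single cycle.

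The GRP can be stated in these terms. No tour exists if a vertex of $V'$ meets three required edges. If a cycle of required edges lies inside $V'$, it is the only candidate for a tour. We exclude both cases. Then $E'$ splits into maximal trails whose inner vertices belong to $V'$. These trails, and the single vertices of $V'$ that meet no required edge, are the *pieces*. Every vertex of $V'$ occurs once in exactly one piece. In a plain instance every piece is an edge or a vertex.

For each piece we create two *terminals*, located at its ends, and make them a pair of $R$. For terminals $x,y$ consider the walks between their locations that have no inner vertex in $V'$. Let $w(x,y)$ be the least total cost and $w_\infty(x,y)$ the least bottleneck cost of such a walk. Both are 0 for equal locations, and both can be found by shortest-path computations.

**Lemma 2.1.** (1) *A completion $M$ yields a tour of total cost $c(E')+w(M)$. It also yields a tour whose bottleneck cost is the largest value of $c$ on $E'$ and of $w_\infty$ on $M$. For each objective an optimal tour arises in this way.*

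(2) *Both $w$ and $w_\infty$ satisfy inequality* (1).

**Proof.** (1) Traverse the pieces in the order given by $R\cup M$ and join them by the walks that define $w$ or $w_\infty$. Every vertex of $V'$ is visited once.

Conversely, take a tour and mark one traversal of each required edge. As each vertex of $V'$ has only one visit, the marked edges of a piece are consecutive. The walks between consecutive pieces have no inner vertex in $V'$. They define a completion that is at least as good as the tour.

(2) Consider terminals $x,y,z$. The inequality is clear if two locations coincide. Otherwise concatenate optimal walks from $x$ to $y$ and from $y$ to $z$. If the location $v$ of $y$ is in $V'$, replace the passage $s,v,t$ by the edge $st$, or by the single vertex $s$ if $s=t$. The new walk has no inner vertex in $V'$. For either objective it costs at most $\beta$ times the sum of the two old costs. □

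Repeated halving shows that a walk on the terminals with at most $2^k$ steps has ends $x,y$ with

$$w(x,y)\le\beta^k\cdot(\text{total weight of the walk}). \tag{2}$$

In our algorithms we assume at least three pieces, since otherwise all completions can be tried.

## 3. Lower bounds for the GRP

We use the following result of Feige [6]. Consider formulas with $m$ clauses in which each clause has three literals on distinct variables and each variable occurs exactly five times. For some constant $\delta>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses.

From such a formula we build a graph $F$ and a perfect matching $R$ on its vertices. The pairs of $R$ are not edges of $F$. The main part of the construction is a gadget that enforces a disjunction even when edges of $F^2$ may be used.

A *segment* is a path on 22 vertices, divided into 11 consecutive *cells* of two vertices. A *gadget* consists of a segment $A$ with cells $a_i^-a_i^+$ and a segment $B$ with cells $b_i^-b_i^+$. In each cell the minus vertex comes first. The indices appear in the orders

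$$A:\ 1,2,3,4,5,6,7,8,9,10,11,\qquad B:\ 1,4,3,2,5,6,7,10,9,8,11.$$

For $i\in\{2,4,8,10\}$ we put the pairs $a_i^-b_i^-$ and $a_i^+b_i^+$ into $R$. For all other $i$ we take $a_i^-b_i^+$ and $a_i^+b_i^-$.

The *closed matching* of a segment consists of the 11 edges inside its cells. The *open matching* consists of the other 10 edges and misses the two end vertices.

**Lemma 3.1.** *Choose one of these matchings in each segment of a gadget, at least one of them open. Their union with the pairs of the gadget has no cycle.*

**Proof.** If one matching is closed, the two vertices of each cell of the other segment are joined by a path of three edges. The open matching strings these paths into one path.

If both are open, the vertices with indices $1,\dots,5$ form the two paths

$$a_1^-\,b_1^+\,b_4^-\,a_4^-\,a_3^+\,b_3^-\,b_4^+\,a_4^+\,a_5^-\,b_5^+,\qquad b_1^-\,a_1^+\,a_2^-\,b_2^-\,b_3^+\,a_3^-\,a_2^+\,b_2^+\,b_5^-\,a_5^+.$$

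Adding 6 to all indices gives two paths for $7,\dots,11$. The connections $b_5^+b_6^-a_6^+a_7^-$ and $a_5^+a_6^-b_6^+b_7^-$ combine these four paths into two. □

A *hub* is a set of two or three new vertices. Every end vertex of a segment will be attached to one hub. A hub and the end vertices attached to it form a clique of $F$. The construction is as follows.

1. Take one gadget for each occurrence of a variable in a clause.
2. For each variable, arrange its five $A$-segments and five hubs alternately in a ring. A hub has two vertices if the two neighboring occurrences have the same sign, and three otherwise.
3. For each clause, take two hubs of size two. Attach each of its three $B$-segments with one end to each of them.
4. Order all hubs cyclically. Pair the second vertex of each hub with the first vertex of the next. Pair the third vertices arbitrarily; their number is even in every ring.

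Thus $F$ has one component for each variable and one for each clause. It has at most $132m+9m+4m=145m$ vertices.

**Lemma 3.2.** *If the formula is satisfiable, $R$ has a completion consisting of edges of $F$.*

**Proof.** Fix a satisfying assignment. Give an $A$-segment its open matching if its literal is true, and its closed matching otherwise. In each clause select one true literal. Give its $B$-segment the closed matching and the other two the open matching. Lemma 3.1 then applies to every gadget.

Each hub clique has an even number of vertices that are still unmatched. Match them inside the clique, and call these edges hub edges. We now have a perfect matching $M$. If two hub edges $st$, $s't'$ of one clique lie on different cycles of $R\cup M$, replace them by $ss'$, $tt'$. This merges the two cycles.

When no such exchange is left, the hub edges of each clique lie on one cycle. By step 4 it is the same cycle for all hubs. Any further cycle would avoid all hub edges and so lie inside a gadget, contrary to Lemma 3.1. □

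**Lemma 3.3.** *If a completion $M$ has at most $\lambda$ edges outside $F^2$, some assignment violates at most $10\lambda$ clauses.*

**Proof.** Call a component of $F$ *clean* if none of these edges has an end in it. At most $2\lambda$ components are not clean. The *zone* of a hub consists of the hub and the end cells attached to it. Zones are disjoint. In a clean component, every edge of $M$ lies in a zone or joins two vertices at most two steps apart on a segment.

Consider a segment in a clean component. Edges of $M$ can leave it only from its end cells. Since the segment has an even number of vertices, the numbers leaving at the two ends have the same parity. Call the segment *odd* or *even* accordingly. In a zone, the hub vertices and the vertices matched out of their segments are matched among themselves. Hence

$$\text{the number of odd segments at a hub has the parity of the size of the hub.} \tag{3}$$

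We claim that the two segments of a gadget are not both even if they lie in clean components. Suppose that they are.

No edge of $M$ jumps over a cell. Counting the vertices in an initial sequence of cells shows that two consecutive cells are joined by 0 or 2 edges of $M$. Likewise, 0 or 2 edges join an end cell to the outside of the segment. When there are two edges we speak of a *link*. A link uses both vertices of a cell. So each index has at most one $A$-link and at most one $B$-link, and the two kinds alternate along any path of links.

Pairs of the gadget join vertices of equal index, and $R\cup M$ is connected. Therefore links must lead from every index to the outside. Only the indices 1 and 11 can be linked to the outside. The map $i\mapsto12-i$ reverses both index orders, so we may assume that a path of links runs from the outside through 1 to 6. Its last step is from 5 to 6.

This path uses both links at each of its indices before 6. An index in $\{2,3,4\}$ that is off the path could thus be linked only to other such indices, and would not reach the outside. So the path contains 2, 3 and 4. The index 3 is adjacent only to 2 and 4, and hence the path is

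$$1,2,3,4,5,6\qquad\text{or}\qquad1,4,3,2,5,6.$$

In the first case the steps $1,2$ and $4,5$ exist only in $A$. In the second case the steps $1,4$ and $2,5$ exist only in $B$. But by alternation, the first and the fourth step are of different kinds. This proves the claim.

By (3), each variable with a clean component has a value under which its odd $A$-segments are exactly those of its true literals. Give the other variables any value. Consider a clause whose own component and three variable components are clean. By (3), one of its $B$-segments is even. By the claim the corresponding $A$-segment is odd, so the clause is satisfied. Finally, a component that is not clean affects at most five clauses. □

So far the pairs are not edges of the graph. Making them edges would enlarge the square and invalidate the last proof. Instead, for each pair $p_1p_6$ we add a path $p_1p_2\cdots p_6$ with four new vertices, called a *connector*. Let $H$ be the resulting graph, with $n\le435m$ vertices. Let $E'$ consist of the edges $p_1p_2$, $p_3p_4$, $p_5p_6$ of all connectors. It is a perfect matching of $H$.

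**Lemma 3.4.** *Let $C$ be a Hamiltonian cycle of the complete graph on $V(H)$ that contains $E'$ and has $L$ edges outside $H^2$. Then $R$ has a completion with at most $9L$ edges outside $F^2$.*

**Proof.** Call a connector *broken* if $p_3$ or $p_4$ meets one of the $L$ edges, and *intact* otherwise. The number $b$ of broken connectors is at most $2L$. If all are broken, any completion will do.

In an intact connector, the second neighbor of $p_3$ on $C$ is in $\{p_1,p_2,p_5\}$, and that of $p_4$ is in $\{p_2,p_5,p_6\}$. These neighbors cannot both lie in $\{p_1,p_2\}$ or both in $\{p_5,p_6\}$, as this would close a cycle of length four. So the six vertices form a subpath of $C$ with one end in $\{p_1,p_2\}$ and the other in $\{p_5,p_6\}$. Let these ends represent $p_1$ and $p_6$.

Suppose that an edge of $H^2$ joins ends of two such subpaths. The underlying path of $H$ passes through both represented vertices and is too short to traverse a connector. So the represented vertices are adjacent in $F^2$.

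Now consider the gaps of $C$ between consecutive intact connectors. At most $3b$ gaps contain vertices, since each such gap contains a required edge of a broken connector. At most $L$ other gaps are single edges outside $H^2$. List the pairs of the intact connectors in the order and orientation given by $C$. If $b>0$, insert all remaining pairs into one gap of the first kind. The resulting completion has at most $3b+L+b\le9L$ edges outside $F^2$. □

These lemmas give the lower bounds.

**Theorem 3.5.** *There is a constant $\gamma>0$ such that the following holds for every rational $\beta\ge1$. Unless* P = NP, *no polynomial algorithm for instances satisfying inequality* (1) *has*

(1) *a ratio less than $1+\gamma\beta^2$ for the GRP, or*

(2) *a ratio less than $2\beta^2+\beta$ for the bottleneck GRP.*

*This is true even if $V'=V$ and $E'$ is a perfect matching.*

**Proof.** Let $V=V'=V(H)$, so that the tours are the Hamiltonian cycles through $E'$. Let $c(u,v)$ be $1$, $2\beta$ or $2\beta^2+\beta$ according as the distance of $u$ and $v$ in $H$ is 1, 2 or larger. If $c(u,v)=c(v,w)=1$, then $c(u,w)\le2\beta$. In every other case the right side of inequality (1) is at least $\beta(1+2\beta)$. So the inequality holds.

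If the formula is satisfiable, the completion of Lemma 3.2 and the connectors form a tour of $n$ edges of cost 1.

If every assignment violates at least $\delta m$ clauses, Lemmas 3.3 and 3.4 show that every tour has $L\ge\delta m/90\ge\delta n/39150$ edges of cost $2\beta^2+\beta$. This proves (2). The total cost is at least $n+2\beta^2L$, which proves (1) with $\gamma=\delta/20000$. □

## 4. Heuristic for the bottleneck GRP

We now attain the ratio $2\beta^2+\beta$ for plain instances. Let $\Gamma$ be a graph with a perfect matching $R\subseteq E(\Gamma)$, and suppose that $\Gamma$ has a Hamiltonian cycle through $R$. Our task is to find such a cycle in $\Gamma^3$. As in the algorithm for Fleischner's theorem in [1], we build a sequence of ears and then correct parities in reverse order.

During the construction some pairs are *covered*, and some covered pairs are *blocked*. An *ear* is a walk

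$$u,\ x_1,y_1,\ x_2,y_2,\ \dots,\ x_\ell,y_\ell,\ v\qquad(\ell\ge1)$$

in $\Gamma$ with the following properties. The *inner pairs* $p_j=x_jy_j$ are distinct and uncovered. The *end pairs* $p_0\ni u$ and $p_{\ell+1}\ni v$ are covered and not blocked; they may be equal. We call $p_1$ the *head* of the ear.

**Algorithm 4.1.**

(1) Cover an arbitrary pair $r$.

(2) Choose an ear. If there is none, stop with failure.

(3) Cover the inner pairs of the chosen ear, and let $q$ be its head.

(4) If there is an ear with $p_0=q$ and $p_{\ell+1}\ne q$, choose it and go to (3).

(5) Block $q$. If an uncovered pair remains, go to (2).

**Lemma 4.2.** *Algorithm* 4.1 *runs in polynomial time. It does not fail if $\Gamma$ has a Hamiltonian cycle $C$ through $R$.*

**Proof.** To find an ear with $u\in U$ and $v\in U'$, take the subgraph on the uncovered pairs. Add one new vertex joined to the neighbors of $U$ in this subgraph, and another joined to the neighbors of $U'$. The desired ears correspond to the augmenting paths for the matching of uncovered pairs. Such a path can be found in polynomial time [5].

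We show by induction that the two pairs next to a blocked pair on $C$ are covered. As long as this holds, every maximal stretch of uncovered pairs on $C$ gives an ear, so step (2) succeeds. Suppose that $q$ is next to an uncovered pair on $C$ when step (4) is reached. The stretch starting there does not end at $q$, because $r\neq q$ is also covered. So step (4) finds an ear, and $q$ is not blocked. □

Next we assign each vertex $z$ to a pair $f(z)$ that contains $z$ or a neighbor of $z$. Two vertices assigned to the same pair have distance at most 3 in $\Gamma$. Let $D$ be the multigraph whose nodes are the pairs and which has one edge $f(x)f(y)$ for each pair $xy$. The degree of a node is the number of vertices assigned to it. We want $D$ to have an Euler tour.

**Algorithm 4.3.**

(1) Assign both vertices of $r$ to $r$.

(2) Treat the ears in reverse order. For the current ear let $n_j$ be the number of vertices assigned to $p_j$ so far. Put $s_j=n_1+\dots+n_j$ and $s_0=0$.

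- *Even ear* ($s_\ell$ even). Put $f(x_1)=p_0$, and $f(y_j)=p_{j+1}$ for all $j$. For $j\ge2$ put $f(x_j)=p_{j-1}$ if $s_{j-1}$ is odd, and $f(x_j)=p_j$ otherwise.
- *Odd ear* ($s_\ell$ odd). Put $f(x_j)=p_{j-1}$ for all $j$. Put $f(y_j)=p_{j+1}$ if $j<\ell$ and $s_j$ is odd, and $f(y_j)=p_j$ otherwise. This sends one vertex out of the ear, to $p_0$. The same rule applied to the reversed ear sends one to $p_{\ell+1}$ instead. If the ear was chosen in step (4) of Algorithm 4.1, use the direction that leaves an odd number of vertices assigned to $q$.

(3) Call an edge $y_jx_{j+1}$ of an ear *double* if $f(y_j)=p_{j+1}$ and $f(x_{j+1})=p_j$. Go through the double edges. Whenever $p_j$ and $p_{j+1}$ lie in different components of the current $D$, exchange these two values of $f$.

(4) Follow an Euler tour of $D$. For each edge, list the two vertices of its pair in the direction of traversal.

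**Lemma 4.4.** *If Algorithm* 4.1 *does not fail, Algorithm* 4.3 *lists a Hamiltonian cycle of $\Gamma^3$ through $R$.*

**Proof.** We number each ear in the direction in which it was treated. In both cases, $y_jx_{j+1}$ is double exactly if $s_j$ is odd.

*Degrees.* After an ear has been treated, step (2) assigns no further vertex to its inner pairs. Modulo 2, the degree of $p_j$ in an even ear is $n_1+s_1$ for $j=1$, and $n_j+1+(1+s_{j-1})+s_j$ for $j\ge2$. In an odd ear it is $n_j+1+(1+s_j)+s_{j-1}$ for $j<\ell$, and $n_\ell+1+s_{\ell-1}$ for $j=\ell$. All these numbers are even. Hence the one remaining node $r$ also has even degree.

*Connectivity.* Let $D^+$ be the graph $D$ after step (2), with an extra edge $p_jp_{j+1}$ for every double edge.

In an odd ear, the edge of the pair $p_j$ joins $p_{j-1}$ to $p_j$, or to $p_{j+1}$ when the extra edge $p_jp_{j+1}$ is present. So $p_0,\dots,p_\ell$ are connected in $D^+$.

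In an even ear, the symmetric argument connects $p_2,\dots,p_{\ell+1}$, and the edge of the pair $p_1$ joins $p_0$ to $p_2$. If $n_1$ is odd, then $\ell\ge2$ and the extra edge $p_1p_2$ connects the head as well. If $n_1$ is even, we call the head of this even ear *skipped*.

Let $q$ be a skipped head. If $q$ is blocked, no later ear ends at it. Then $n_1=0$, and $q$ is isolated in $D^+$. If $q$ is not blocked, the next ear was chosen in step (4) of Algorithm 4.1 and was treated immediately before the ear of $q$. That next ear is even, since otherwise our choice of direction would have made $n_1$ odd. Therefore it connects $q$ to its other end pair, which is different from $q$ and not blocked.

It follows by induction on $i$ that all pairs covered by the first $i$ ears are connected to $r$, except for blocked skipped heads and possibly a skipped head of the $i$th ear. Indeed, if the latter exists and is not blocked, we have just seen that ear $i+1$ connects it to $r$. So in every case both end pairs of ear $i+1$ are connected to $r$. The same then holds for its inner pairs other than a skipped head. The head of the last ear is blocked. Thus all edges of $D^+$ lie in one component.

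Different double edges have no vertex in common, and an exchange in step (3) preserves all degrees. It removes one edge from each of two components and reconnects their ends crosswise. A graph with even degrees has no bridge, so the two components merge. (Exchanges of this kind go back to Kotzig [12].) After step (3) the components of $D$ are therefore those of $D^+$, and an Euler tour exists.

In step (4) every pair is listed once. Consecutive vertices from different pairs have the same image under $f$, so they are adjacent in $\Gamma^3$. □

As an example, take an ear with $\ell=3$ and $(n_1,n_2,n_3)=(1,0,1)$. It is even and contributes the edges $p_0p_2$, $p_1p_3$, $p_2p_4$. The edge $p_1p_3$ may form a separate component with edges of later ears. The exchange at $y_1x_2$ then replaces $p_0p_2$ and $p_1p_3$ by $p_0p_1$ and $p_2p_3$.

**Theorem 4.5.** *For plain instances satisfying inequality* (1), *the bottleneck GRP has a polynomial algorithm with ratio $2\beta^2+\beta$. This is best possible unless* P = NP.

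**Proof.** For each edge cost $t$ that is at least the cost of every required edge, let $\Gamma_t$ join the terminals $x,y$ with $w_\infty(x,y)\le t$. Since the instance is plain, $\Gamma_t$ contains $R$. Take the least $t$ for which Algorithm 4.1 succeeds. By Lemmas 2.1 and 4.2, $t$ is at most the optimum.

Lemma 4.4 gives a completion in $\Gamma_t^3$. Each of its edges has $w_\infty\le\beta(t+2\beta t)$, and Lemma 2.1 turns it into a tour. The lower bound is Theorem 3.5. □

## 5. Heuristics for the total cost

Let $W$ be the least weight of a completion, so that the optimum is $C_{opt}=c(E')+W$. For plain instances we apply the method of Bender and Chekuri [3] to the pairs. We use the algorithm of [19], which finds a 2-connected spanning subgraph of at most twice the minimum weight, for arbitrary nonnegative weights. One additional step keeps an expensive pair from being crossed too often.

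**Algorithm 5.1.**

(1) Form the complete graph on the pairs. Identify each of its edges with a lightest edge between terminals of the two pairs. Compute a 2-connected spanning subgraph $S$ by [19].

(2) Find a Hamiltonian cycle $p_1,\dots,p_N$ of $S^2$. For each $i$ modulo $N$, fix a path of at most two edges of $S$ from $p_{i-1}$ to $p_i$. Let $x_i$ be the terminal of $p_i$ at which it arrives, and let $y_i$ be the other terminal.

(3) Let $M$ consist of the edges $y_{i-1}x_i$. The *route* of such an edge follows the fixed path. Where necessary, it first crosses the pair $p_{i-1}$, and it crosses the intermediate pair. A crossing of the latter kind is a *middle step*.

(4) Orient the cycle $R\cup M$. Suppose the routes of $s\to t$ and $s'\to t'$ have the same middle step $z\to z'$. Replace these edges by $ss'$ and $tt'$. Form their routes by joining the two parts that end at $z$ and the two parts that start at $z'$. The new routes have no middle step. Repeat as long as possible.

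**Theorem 5.2.** *For instances satisfying inequality* (1), *a tour of cost at most $8\beta^2C_{opt}$ can be found in polynomial time if the instance is plain. For every feasible instance, a tour of cost at most $3\beta^3C_{opt}$ can be found in polynomial time.*

**Proof.** Let the instance be plain, and apply Algorithm 5.1. An optimal completion gives a Hamiltonian cycle on the pairs, so $w(S)\le2W$.

After step (3), each route has at most four steps, with at most two on either side of a middle step. Every edge of $S$ in the route of $y_{i-1}x_i$ meets $p_{i-1}$ or $p_i$. So each edge of $S$ is used at most four times.

An exchange in step (4) reverses a part of the cycle and keeps $M$ a completion. It removes two middle steps and produces routes of at most four steps. At the end, each pair is used at most twice as a middle step and at most once otherwise. Since the instance is plain, $w(R)\le c(E')$. By (2) and Lemma 2.1 the tour costs at most

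$$c(E')+\beta^2\bigl(8W+3c(E')\bigr)\le8\beta^2C_{opt}.$$

For an arbitrary instance we combine cycle patching [8] with a tree traversal in the manner of Sekanina [20]. Let $M_0$ be a minimum-weight perfect matching of the terminals. Let $T$ be a minimum-weight set of edges that connects the cycles of $R\cup M_0$ as a tree. Then $w(M_0)\le W$ and $w(T)\le W$. Every component $Q$ of $M_0\cup T$ is a tree, and its $M_0$-edges lie on different cycles.

Root $Q$ at a vertex. For an edge $aa'\in M_0$ with $a$ nearer to the root, define a list recursively. It starts with $a,a'$. Then come the reversed lists of the $M_0$-edges attached directly below $a'$, and finally the reversed lists of those attached directly below $a$. Each list ends within distance 2 of its first vertex. It follows that cyclically consecutive entries of the list of $Q$ have distance at most $2+1+2=5$ in $Q$.

The vertices below any edge of $Q$ form an interval of this list. So the tree paths between cyclically consecutive entries use each edge exactly twice. Every second step of the list is an edge of $M_0$. The other steps therefore use each $M_0$-edge once and each $T$-edge twice.

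Replacing the $M_0$-edges of $Q$ by these other steps merges all cycles that meet $Q$. The remaining edges of $T$ form a tree on the new cycles, so we can treat the components one after another. By (2), the final completion has weight at most $\beta^3(w(M_0)+2w(T))\le3\beta^3W$. □

For arbitrary instances the exponent of $\beta$ thus lies between 2 and 3, and we have not determined it. The difficulty is that the two ends of a long required path through $V'$ can be far apart compared with the cost of the path. Algorithms 4.3 and 5.1 can then no longer afford to cross a pair.
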